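# The Price of Calibration in Budgeted Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A budgeted policy takes a cost budget as input and maximises rewards under it. Budgeted Fitted-Q was proposed as a way to learn such a policy without the calibration rollouts that Lagrangian relaxation requires. We determine how much of this interaction any method can save.

We consider one cost signal, a fixed initial state, $A$ actions, a discount factor $\gamma$ and an arbitrary state space. The learner receives, for free, a near-optimal policy for every Lagrange multiplier. It must meet the budget and the optimal reward, both within $\varepsilon$. Let $\nu=\max\{0,\frac12-\frac{\log(1/\gamma)}{\log A}\}$. For fixed $\gamma$ and $A$, and up to logarithms, the minimax number of episodes is $\varepsilon^{-2}$ for one budget and $\varepsilon^{-2-\nu}$ for all budgets. Two batches attain both rates. With a single batch, both problems require $\varepsilon^{-2-2\nu}$ episodes, and this number suffices. An adjustable budget and the absence of a second batch therefore each have a polynomial price exactly when $\gamma^2A>1$.

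## 1 Introduction

Consider a driving system whose operator can set the tolerated risk to any level $\beta$. For one value of $\beta$, this is a Constrained Markov Decision Process (Altman, 1999):
$$
V_r^*(\beta)=\sup_\pi\ V_r^\pi\quad\text{s.t.}\quad V_c^\pi\le\beta ,
$$
where $V_r^\pi$ and $V_c^\pi$ are the expected returns of rewards and costs. A Budgeted Markov Decision Process (BMDP) asks for a solution at every $\beta$ (Boutilier and Lu, 2016).

The Lagrangian approach has two stages. It trains a policy for each penalty on the costs. It then *calibrates* these policies, by running them to find which mixture meets which budget. Carrara et al. (2019) introduced Budgeted Fitted-Q (BFTQ) for continuous state spaces, and list the absence of the second stage among its advantages. We ask whether that stage can be removed, or whether its cost reappears in the training batch.

To isolate this cost, we give the learner the result of the first stage for free. It may run any policy, observe whole trajectories and return any policy. Our lower bounds therefore apply to BFTQ with any exploration procedure and any function approximator. With
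$$
\nu=\max\Big\{0,\ \frac12-\frac{\log(1/\gamma)}{\log A}\Big\},
$$
the worst-case numbers of episodes are as follows, up to logarithms and constants depending on $(\gamma,A)$.

| | One budget | All budgets |
|---|---|---|
| Two batches, or full adaptivity | $\varepsilon^{-2}$ | $\varepsilon^{-2-\nu}$ |
| Single batch | $\varepsilon^{-2-2\nu}$ | $\varepsilon^{-2-2\nu}$ |

With five actions and $\gamma=0.9$, the three exponents are about $2$, $2.43$ and $2.87$.

We first construct BMDPs that share all their Lagrangian policies but need different budgeted policies. Second, we show that random transitions can hide from a single batch the policy that it has to evaluate. Third, we give a collection procedure that matches both bounds. Proofs are in Appendix A.

## 2 Budgeted Calibration

**Setting.** A BMDP has a measurable state space, actions $\{0,\dots,A-1\}$ with $A\ge2$, a discount factor $\gamma\in(0,1)$ and an initial state $s_0$. The dynamics $P$ and the signal $R=(R_r,R_c)$ are unknown. We take $R\in[0,1-\gamma]^2$, so that
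$$
V^\pi=(V_r^\pi,V_c^\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^tR(s_t,a_t)\in[0,1]^2 .
$$
Policies may be randomised and history-dependent. This includes the budgeted policies of Carrara et al., started at any budget. A budget $\beta\in[0,1]$ is *feasible* if some policy has $V_c^\pi\le\beta$. Unspecified constants depend only on $(\gamma,A)$.

**Definition 1 (Lagrangian family).** For a price $\lambda\in[0,1]$, let
$$
L_\lambda(v)=(1-\lambda)v_r-\lambda v_c,\qquad g(\lambda)=\sup_\pi L_\lambda(V^\pi).
$$
A family of stationary policies $(\pi_\lambda)_{\lambda\in[0,1]}$ is *$\eta$-optimal* if $L_\lambda(V^{\pi_\lambda})\ge g(\lambda)-\eta$ for all $\lambda$. It is *exact* if $\eta=0$.

The usual penalised reward $R_r-\mu R_c$ corresponds to $\mu=\lambda/(1-\lambda)$.

**Definition 2 (Calibration).** A policy $\pi$ is *$\varepsilon$-calibrated* for a feasible $\beta$ if
$$
V_c^\pi\le\beta+\varepsilon\qquad\text{and}\qquad V_r^\pi\ge V_r^*(\beta)-\varepsilon .
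$$

A learner receives an $(\varepsilon/11)$-optimal family. In each episode, it runs a policy of its choice from $s_0$ and observes the states, actions and signals. It has one of two tasks.

- **One budget.** It is told a feasible $\beta$ in advance and must return an $\varepsilon$-calibrated policy.
- **All budgets.** It must return a map from budgets to policies that is $\varepsilon$-calibrated at all feasible budgets simultaneously.

An *adaptive* learner chooses each policy after seeing the earlier episodes. A *single-batch* learner chooses all its policies beforehand, although each may react to observations within its own episode.

Let $N_{\rm one}$ and $N_{\rm all}$ be the least numbers of episodes with which an adaptive learner succeeds with probability at least $3/4$ on every instance. Define $N^{\rm batch}_{\rm one}$ and $N^{\rm batch}_{\rm all}$ likewise.

**Theorem 1 (Minimax number of episodes).** *Fix $\gamma$ and $A$, let $\varepsilon$ be small enough, and put $\ell=\log(1/\varepsilon)$.*

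*If $\gamma^2A\le1$, all four quantities lie between $c\,\varepsilon^{-2}$ and $C\varepsilon^{-2}\ell^3$. If $\gamma^2A>1$, then*
$$
\begin{aligned}
c\,\varepsilon^{-2}&\le N_{\rm one}\le C\varepsilon^{-2}\ell^3,\\
c\,\varepsilon^{-2-\nu}\ell&\le N_{\rm all}\le C\varepsilon^{-2-\nu}\ell,\\
c\,\varepsilon^{-2-2\nu}&\le N^{\rm batch}_{\rm one}\le N^{\rm batch}_{\rm all}\le C\varepsilon^{-2-2\nu}\ell .
\end{aligned}
$$
*The adaptive upper bounds are attained with two batches. All lower bounds hold even for exact families.*

**Remark 1 (The trade-off curve is cheap).** For an exact family, a single batch of $O(\varepsilon^{-2})$ episodes estimates $g$, the support function of the Pareto frontier, uniformly within $\varepsilon$ (Appendix A.7). The additional episodes in Theorem 1 serve to find a policy that lands at a prescribed point of that frontier.

## 3 Lower Bounds

The instances below have finitely many states, in a number that grows with $1/\varepsilon$. They can be embedded in the state space $[0,1]$.

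### 3.1 What does an adjustable budget cost?

**Theorem 2 (All budgets).** *Let $\gamma^2A>1$ and let $\varepsilon$ be small enough. There is a set of BMDPs on which every adaptive learner needs $\Omega(\varepsilon^{-2-\nu}\log(1/\varepsilon))$ episodes to calibrate all budgets. These BMDPs share one Lagrangian family, which is optimal at every state.*

**Intuition.** Place the values of $M\asymp\varepsilon^{-1/2}$ action sequences on a parabola. Their spacing makes each one indispensable for some budget. The Lagrangian policies reveal the slopes of the resulting polygon. However, two neighbouring vertices can slide by order $\varepsilon$ without changing any slope, so every such pair has to be measured.

Selecting a vertex takes $T=\log_AM$ steps. The noise comes afterwards and has size $\gamma^T$. The total cost is of order $M\gamma^{2T}\varepsilon^{-2}=M^{2\nu}\varepsilon^{-2}$, times a logarithm because every pair must be right.

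### 3.2 What does a single batch cost?

**Theorem 3 (Single batch).** *Let $\gamma^2A>1$ and let $\varepsilon$ be small enough. There are a budget $\beta$ and a set of BMDPs sharing an exact Lagrangian family, on which every single-batch learner needs $\Omega(\varepsilon^{-2-2\nu})$ episodes to calibrate $\beta$.*

**Intuition.** The frontier can concentrate a constant range of costs in a window of prices of width $O(\varepsilon)$. There are $M\asymp1/\varepsilon$ possible windows, each with its own action sequence.

Discounting is an obstacle to this construction, because late actions have too little weight to be forced by so narrow a window. We therefore let the actions spell the price starting from its *least* significant digit. Random exits enforce each digit. An exit may reveal the window, but only in an episode that can no longer reach the quantity to be measured.

## 4 How to Collect the Batch?

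Write $e=\varepsilon/11$, $v(\lambda)=V^{\pi_\lambda}$, $z(\lambda)=v_r(\lambda)+v_c(\lambda)$ and $v^\beta=(V_r^*(\beta),\beta)$.

### 4.1 Evaluating and mixing policies

Uniformly random actions evaluate the first steps of all policies at once. Later steps need separate rollouts, but they are discounted.

**Proposition 1 (Joint evaluation).** *Given $M$ stationary policies, a single batch of $O(e^{-2}W(M)\log(2M))$ episodes estimates both coordinates of all their values within $e$, with probability at least $7/8$. Here $W(M)=M^{2\nu}$ if $\gamma^2A\ne1$, and $W(M)=\log^2(2M)$ otherwise.*

Say that a finite set of prices $\Lambda$ *covers* a feasible budget $\beta$ if
$$
\max_{\lambda\in\Lambda}L_x(v(\lambda))\ge L_x(v^\beta)-9e\qquad\text{for all }x\in[0,1].
$$

**Proposition 2 (Hull policy).** *Suppose that $\Lambda$ covers $\beta$ and that each $v(\lambda)$, $\lambda\in\Lambda$, is estimated within $e$. Among mixtures of these policies with estimated cost at most $\beta+10e$, any mixture of largest estimated reward is $\varepsilon$-calibrated for $\beta$.*

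This is the convex hull rule of Carrara et al., applied to whole policies.

### 4.2 Selecting the prices

Let $\bar k=\lceil\log_2(1/e)\rceil$. For $0\le k\le\bar k$, the *points of level $k$* are $\lambda=1-i2^{-k}$, where $i\in\{0,\dots,2^k\}$ is the *index* of the point.

> **Algorithm 1: Two-batch calibration**
>
> 1. **First batch.** For every level and every point $\lambda$ of that level, with index $i$, estimate both coordinates of $v(\lambda)$ within $e(i+1)/4$ by rollouts of $\pi_\lambda$.
> 2. **Selection.** Use the estimates of level $k$ for all tests at level $k$.
>    - *All budgets.* Starting from $[0,1]$, halve a dyadic interval $[\lambda,\lambda']$ of level less than $\bar k$ whenever $(\lambda'-\lambda)(\hat z(\lambda)-\hat z(\lambda'))>5e$. Let $\Lambda$ be the left endpoints of the final intervals.
>    - *One budget.* Call a point of index $i$ *low* if $\hat v_c<\beta-2e(i+1)$. Put $0$ and $1$ in a set $\Lambda_0$. For each level $k<\bar k$ that has a low point, add the points of level $k+1$ within $2^{-k}$ of its smallest low point. Let $\Lambda$ consist of all $\lambda$ and $\lambda\pm2^{-k}$ in $[0,1]$, for $\lambda\in\Lambda_0$ and $0\le k\le\bar k$.
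> 3. **Second batch.** Evaluate $(\pi_\lambda)_{\lambda\in\Lambda}$ by Proposition 1.
> 4. Return the hull policy of Proposition 2.

**Proposition 3 (Small covers).** *The points of level $\bar k$ cover every feasible budget. Moreover, if the estimates of step 1 have the stated accuracy, then:*

*(a) the first selection rule returns $O(\varepsilon^{-1/2})$ prices, which cover every feasible budget;*

*(b) the second returns $O(\log^2(1/\varepsilon))$ prices, which cover $\beta$.*

The single-batch learner skips steps 1 and 2 and takes for $\Lambda$ all points of level $\bar k$.

## 5 Discussion

For finite state spaces with a generative model, Vaswani et al. (2022) obtain the minimax rate for one constrained problem. When a violation $\varepsilon$ is tolerated, it scales as $\varepsilon^{-2}$ times the number of state-action pairs. Miryoosefi and Jin (2022) handle constraints through reward-free exploration, with bounds that depend on the number of states or features. Theorem 1 concerns guarantees that are uniform over the state space, and there the exponent of $\varepsilon$ changes.

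Reductions from one constrained problem to unconstrained ones are well established. See Beutler and Ross (1985) for mixtures of two Lagrangian policies, Miryoosefi et al. (2019) for a reduction using learning and evaluation oracles, and Le et al. (2019) for the batch setting under coverage assumptions. The adaptive rate $\varepsilon^{-2}$ for one budget is what bisection on the price gives, and we add only that two batches suffice. To our knowledge, the other entries of the table are new.

The closest statistical work is that of Simchowitz et al. (2018), who compare adaptive and passive designs for convex regression in the supremum norm. The exponents $5/2$ and $3$, which are our limits as $\gamma\to1$, also arise in that problem. There the difficulty is to estimate the function, which Remark 1 shows to be easy here.

Several ingredients are borrowed.

- The $\varepsilon^{-1/2}$ size of polygonal approximations is classical (Dudley, 1974; Rote, 1992).
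- The threshold $\gamma^2A=1$ appears in open-loop planning (Bubeck and Munos, 2010), with a different exponent above it.
- Proposition 1 combines random trajectories (Kearns et al., 1999), per-decision importance sampling (Precup et al., 2000) and defensive mixtures (Hesterberg, 1995).
- The logarithm in Theorem 2 comes from a noisy-query argument in the spirit of Feige et al. (1994).

The lower bounds are worst-case statements and do not contradict the experiments of Carrara et al. Theorem 3 applies to BFTQ on a batch collected by fixed policies, and Theorem 2 also applies to its exploration in successive mini-batches. The upper bounds exclude the cost of training the family, concern one initial state, and allow a violation $\varepsilon$. Logarithmic gaps remain in every case except $N_{\rm all}$ with $\gamma^2A>1$. We do not treat several cost signals.

## 6 Conclusion

When $\gamma^2A>1$, a budget that can be set after training needs polynomially more episodes than a fixed one, even if every penalised problem has already been solved. Restricting the learner to a single batch doubles the excess exponent, and this loss occurs already for one budget. One supplementary batch recovers the fully adaptive rates, up to logarithms.

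## A Proofs

Vectors are written as (reward, cost). A *terminal of value* $y\in[0,1]^2$ is an absorbing state with signal $(1-\gamma)y$ under every action. Put $o=(\frac12,\frac12)$.

For $\|d\|_\infty\le1$, a *coin with direction $d$ and bias $\delta$* leads to two distinct terminals of values $o\pm d/2$, with probabilities $\frac12\pm\delta$. Its mean value is $o+\delta d$.

### A.1 Proof of Theorem 2

**Construction.** Let $\kappa=1-\gamma$, and let $M=A^T$ be the largest power of $A$ with $\kappa/M^2\ge128\varepsilon$. Set
$$
h=1/M,\qquad\sigma=\gamma^T=M^{\nu-1/2},\qquad\rho=5\varepsilon,\qquad\Delta=\rho/\sigma .
$$
Then $M\asymp\varepsilon^{-1/2}$ and $\rho\le\kappa h/4$. For small $\varepsilon$ we also have $\Delta\le1/4$. Let $\varphi(x)=x-x^2/4$.

The first $T$ steps follow a deterministic $A$-ary tree whose root has label $0$. At depth $i$, action $a$ moves from label $x$ to label $x'=x+aA^{-i-1}$, with signal
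$$
\kappa\gamma^{-i}\big(\varphi(x')-\varphi(x),\ x'-x\big).
$$
This signal lies in $[0,\kappa]^2$ because $\gamma A>1$. The path to leaf $j\in\{0,\dots,M-1\}$ has return $\kappa(\varphi(jh),jh)$. Between leaves $j$ and $j+1$, the slope of reward against cost is
$$
m_j=1-(2j+1)h/4\in[\tfrac12,1].
$$

Let $K=\lfloor(M-1)/3\rfloor$. The instances are indexed by $\theta=(\theta_0,\dots,\theta_{K-1})\in\{\pm1\}^K$. The last transition of each path is a coin.

- Leaf $3k+1$ has bias $\theta_k\Delta$ and direction $(m_{3k},1)$.
- Leaf $3k+2$ has bias $\theta_k\Delta$ and direction $-(m_{3k+2},1)$.
- All other leaves have bias and direction zero.

The value $(r_j,c_j)$ of leaf $j$ is thus $\sigma o+\kappa(\varphi(jh),jh)$, plus $\theta_k\rho$ times its direction if it belongs to pair $k$.

**The family is common to all instances.** Leaf $3k+1$ moves along its left edge, and leaf $3k+2$ moves along its right edge. The difference of their directions is $(m_{3k}+m_{3k+2},2)=2(m_{3k+1},1)$, which is parallel to the edge joining them. Hence every edge keeps its slope. Also,
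$$
c_{j+1}-c_j\ge\kappa h-2\rho\ge\kappa h/2 . \tag{1}
$$

The leaves below any node are consecutive. Among them, a maximiser of $r_j-\mu c_j$ is found by comparing $\mu\in[0,\infty]$ with the slopes $m_j$. This gives one family that is optimal at every state for every $\theta$. Moreover, on $[c_0,c_{M-1}]$ the function $V_r^*$ is the concave polygon through the leaves.

**A calibrated output determines $\theta$.** Any policy induces a distribution $p$ on the leaves that does not depend on $\theta$. Fix $k$, put $j=3k+1$, and consider the feasible budget $\beta_k=\sigma/2+\kappa jh$. Suppose that the policy is $\varepsilon$-calibrated for $\beta_k$ under $\theta$, with value $v$. Since all slopes are at least $1/2$,
$$
|v_c-\beta_k|\le2\varepsilon . \tag{2}
$$

Let $\mu=(m_{j-1}+m_j)/2$ and $\Gamma(u)=(r_j-\mu c_j)-(u_r-\mu u_c)$. Slopes to the left of leaf $j$ are at least $\mu+h/4$, and those to its right are at most $\mu-h/4$. By (1), every other leaf has $\Gamma\ge\kappa h^2/8$.

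The point $v^{\beta_k}$ lies on an edge adjacent to leaf $j$, at cost distance $\rho$ from it. So $\Gamma(v^{\beta_k})=\rho h/4$, and calibration gives $\Gamma(v)\le\rho h/4+2\varepsilon$. Therefore
$$
1-p_j\le\frac{2\rho}{\kappa h}+\frac{16\varepsilon}{\kappa h^2}\le\frac14 .
$$
If $\theta'_k\ne\theta_k$, the costs of this policy under $\theta$ and $\theta'$ differ by at least $2\rho p_j-2\rho(1-p_j)\ge5\varepsilon$. By (2), it cannot be calibrated under both. An output is therefore correct at all the budgets $\beta_k$ for at most one $\theta$.

**Recovering $\theta$ is expensive.** Each episode provides at most one flip of one of $K$ coins, whose biases are $\theta_k\Delta$. Draw $\theta$ uniformly, and draw in advance an infinite sequence of $\pm1$ flips for each coin. The log-likelihood ratio of a coin is the sum of its observed flips times $\log\frac{1+2\Delta}{1-2\Delta}\le5\Delta$.

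Let $n_0=\lfloor\log K/(40\Delta^2)\rfloor$. Call a coin *quiet* if this ratio stays in $[-\frac12\log K,\frac12\log K]$ during its first $n_0$ flips. The drift contributes at most $10\Delta^2n_0\le\frac14\log K$. By Kolmogorov's inequality, a coin fails to be quiet with probability at most
$$
\frac{25\Delta^2n_0}{(\frac14\log K)^2}\le\frac{10}{\log K}.
$$
By Markov's inequality, at least $3K/4$ coins are quiet, except with probability $40/\log K$.

Suppose the learner uses at most $Kn_0/2$ episodes. Then at least $K/2$ coins are flipped at most $n_0$ times. Outside the exceptional event, at least $K/4$ coins thus have posterior odds between $K^{-1/2}$ and $K^{1/2}$.

The likelihood of an adaptive transcript factorises over the coins, so the posterior is a product measure. The probability of recovering $\theta$ is therefore at most
$$
\frac{40}{\log K}+(1+K^{-1/2})^{-K/4},
$$
which tends to $0$. Finally, $Kn_0\asymp M\sigma^2\varepsilon^{-2}\log M\asymp\varepsilon^{-2-\nu}\log(1/\varepsilon)$. ∎

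### A.2 Proof of Theorem 3

**Parameters.** Set
$$
\zeta=\frac1{\gamma\sqrt A}<1,\qquad Q=\frac{\gamma^3(1-\zeta)}2,\qquad\kappa_0=\frac Q{10A}.
$$
Let $M=A^T$ be the largest power of $A$ with $\kappa_0/(4M)\ge16\varepsilon$, so that $M\asymp1/\varepsilon$. Put
$$
w=\frac1{2M},\qquad b=\frac{\kappa_0w}2\ge16\varepsilon,\qquad\rho=8\varepsilon .
$$
For $i\ge1$, put
$$
d_i=\max\Big\{1,\frac{A^{i/2}}{10A}\Big\},\qquad\kappa_i=\frac b{d_iw}.
$$

We work with the penalty $\mu$. For $0\le j<M$, *cell $j$* is $[\frac12+jw,\frac12+(j+1)w)$. Penalties below $\frac12$ are assigned to cell $0$, and those at least $1$ to cell $M-1$. Let $a(j)=(a_0,\dots,a_{T-1})$ be the digits of $j=\sum_ia_iA^i$.

**The hidden window.** Call $J\in\{0,\dots,M-1\}$ *admissible* if $J\equiv1\pmod A$ and
$$
\operatorname{dist}(J,A^i\mathbb Z)\ge d_i\qquad\text{for }1\le i\le T .
$$
For the $M/A$ integers congruent to $1$, this distance is always at least $1$. Condition $i$ therefore excludes at most $A^{i/2}/(5A)$ residues modulo $A^i$, which is a fraction at most $A^{-i/2}/5$ of these integers. These fractions sum to less than $1/2$. So at least $M/(2A)$ integers are admissible.

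An instance is a pair $(J,\theta)$ with $J$ admissible and $\theta\in\{0,1\}$. Let $\mu^*=\frac12+Jw$ and $y=\mu-\mu^*$.

The sequences $a(J-1)$ and $a(J)$ are called *special*. They start with $0$ and $1$ respectively, and share their later digits $a_i^*$. For small $\varepsilon$ we have $d_T>1$, so neither $J-1$ nor $J$ is an end cell. Admissibility also gives, for $1\le i<T$,
$$
|y|<d_iw\quad\Longrightarrow\quad\text{digit $i$ of the cell of $\mu$ is }a_i^* . \tag{3}
$$

**Dynamics.** The *trunk* consists of the action sequences of length less than $T$. It has zero signals, and $s_0$ is the empty sequence. Independently of the actions, the episode exits just after action $a_i$ with unconditional probability $p_i=\frac12(1-\zeta)\zeta^i$, for $0\le i<T$. It then enters *menu $i$*. If it never exits, it enters a *final gadget*.

A menu is a binary tree of depth two with zero signals, ending in at most four different terminals. Surplus actions copy action $0$. Menus and final gadgets use separate states for each $J$ and each preceding action sequence. These states do not depend on $\theta$.

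The probability of menu $i$, times the discount at its terminals, is
$$
q_i=p_i\gamma^{i+3}=QA^{-i/2}.
$$
Final gadgets also last two steps, and their corresponding weight is $\sigma=(1-\sum_{i<T}p_i)\gamma^{T+2}\asymp M^{\nu-1/2}$.

In a menu of weight $q$, the *option* $[u,B]$ is a terminal of value $o+(\mu^*u+B,\,u)/q$. This value lies in $[0,1]^2$ when $|u|+|B|\le q/2$. Up to terms common to all policies, the option contributes $u$ to $V_c$, and it contributes the *score* $B-yu$ to $V_r-\mu V_c$.

The options are as follows.

- Menu $0$ offers $[\pm\kappa_0,0]$. It also offers $[\kappa_0/2,b]$ if $a_0=0$, and $[-\kappa_0/2,b]$ if $a_0=1$.
- Menu $i\ge1$ offers $[\pm\kappa_i,0]$. It also offers $[0,b]$ if $a_i=a_i^*$.
- After a non-special sequence, the final gadget is a menu offering $[0,0]$ and $[\pm\rho,-\rho w]$.
- After a special sequence there is no choice, and the second step is a coin of bias $\theta\Delta$, where $\Delta=\rho/\sigma$. Its direction is $(\mu^*-w,1)$ after $a(J-1)$ and $(-\mu^*-w,-1)$ after $a(J)$. In expectation, these are the options $[\theta\rho,-\theta\rho w]$ and $[-\theta\rho,-\theta\rho w]$.

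All of these are valid. Indeed, $\kappa_i\le5A\kappa_0A^{-i/2}=q_i/2$ and $b\le q_i/2$. Also $\kappa_0/2+b\le\kappa_0\le q_0/2$ and $\mu^*+w\le1$. Finally, $\Delta=O(\sqrt\varepsilon)$ is at most $1/4$ for small $\varepsilon$.

A *plan* is an action sequence together with a choice in each menu that it can meet. Its score is the sum of the scores of its options. For fixed $J$, every policy is equivalent to a mixture of plans, with weights that do not depend on $\theta$.

**The family is exact.** At penalty $\mu$, play the digits of the cell of $\mu$ in the trunk, and take an option of largest score in every menu. This defines a single family on the union of all the state spaces. We check that it is optimal from $s_0$ in every instance.

*Case 1: the cell is neither $J-1$ nor $J$.* Then $|y|\ge w$, and we show that every term of the score is maximal.

- In menu $0$, the extra options score at most $b+\kappa_0|y|/2\le\kappa_0|y|$, so $a_0$ does not matter.
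- In menu $i\ge1$, the extra option is strictly best only if $|y|<d_iw$. It is then available, by (3).
- The final menu contains every option that a special sequence can yield.

*Case 2: the cell is $J-1$.* Then $-w\le y\le0$. Put $E=b(1-|y|/w)$. The sequence $a(J-1)$ attains the largest possible score in every exit menu. Its final score is $-\theta\rho w(1-|y|/w)\ge-E$.

The sequence $a(J)$ has final score $-\theta\rho(w+|y|)$, which is no larger. Any other sequence has final score at most $0$, and falls under one of two cases.

- If $a_0\ge2$, it loses $b-\kappa_0|y|/2=E$ in menu $0$.
- If $a_i\ne a_i^*$ for some $i\ge1$, it loses $b-\kappa_i|y|\ge E$ in menu $i$.

So $a(J-1)$ is optimal. Cell $J$ is symmetric. The policy used for all large $\mu$ is also optimal at $\lambda=1$, by continuity.

**No policy is calibrated for both values of $\theta$.** Let
$$
\beta=\tfrac12\Big(\sigma+\sum_{i<T}q_i\Big)+\tfrac12\kappa_0 .
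$$
This budget does not depend on $(J,\theta)$. It is feasible in every instance, since a non-special sequence can choose options with $u\le0$ throughout.

Consider the plan that plays $a(J-1)$ and takes the extra option in every exit menu. Under $\theta=0$ its cost is $\beta$. Call its reward $r^*$.

Take the penalty $\bar\mu=\mu^*-w/2\in[\frac12,1]$ and $\theta=0$. In menu $0$, this plan scores $3b/2$ and every other option scores at most $b$. In menu $i\ge1$, it scores $b$ and every other option scores at most $b/2$. Its final score is $0$, and no final score is positive. Every other plan uses a different option in some exit menu, and so loses at least $b/2$.

Let a policy be $\varepsilon$-calibrated under $\theta=0$, with value $v$. Then $v_r\ge r^*-\varepsilon$ and
$$
0\le(r^*-\bar\mu\beta)-(v_r-\bar\mu v_c)\le2\varepsilon .
$$
The left inequality gives $v_c\ge\beta-2\varepsilon$. The right one shows that the other plans have total weight at most $4\varepsilon/b\le1/4$.

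Passing to $\theta=1$ thus raises the cost of the policy by at least $\rho(\frac34-\frac14)=4\varepsilon$. Its cost is then at least $\beta+2\varepsilon$, so it is not calibrated.

**A single batch rarely sees the coin.** Fix a single-batch learner with $n$ episodes. The trunk and the exit probabilities are the same in all instances. Hence so is the expected number of episodes that play any given full sequence in the trunk.

The special pairs of different $J$ are disjoint. For some admissible $J$, the expected number of coin flips is therefore at most $2An/M$.

Only these flips depend on $\theta$, and each contributes at most $-\frac12\log(1-4\Delta^2)\le4\Delta^2$ to the Kullback–Leibler divergence. Success with probability $3/4$ under both values of $\theta$ requires total variation at least $1/2$. Pinsker's inequality then gives $8An\Delta^2/M\ge1/2$. Hence
$$
n\ge\frac{M\sigma^2}{16A\rho^2}\asymp M^{2\nu}\varepsilon^{-2}\asymp\varepsilon^{-2-2\nu}.\qquad∎
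$$

### A.3 Proof of Proposition 1

Call the policies $\pi^1,\dots,\pi^M$. In each episode, with probability $1/2$ play uniformly random actions. Otherwise follow one of the $M$ policies, chosen uniformly. Define
$$
p^j_t=\prod_{i\le t}\pi^j(a_i\mid s_i),\qquad\omega^j_t=\frac{p_t^j}{\frac12A^{-t-1}+\frac1{2M}\sum_{k}p_t^k}.
$$
The transition probabilities cancel, so $\omega_t^j$ is the likelihood ratio of $(s_0,a_0,\dots,s_t,a_t)$ under $\pi^j$ with respect to the collection policy. It has mean $1$ and is at most $2\min\{A^{t+1},M\}$. Its second moment therefore obeys the same bound.

It follows that $Z^j=\sum_t\gamma^t\omega_t^jR(s_t,a_t)$ has mean $V^{\pi^j}$. By Minkowski's inequality, each of its coordinates has $L^2$ norm at most
$$
\sqrt2\,\sum_{t\ge0}\gamma^t\min\{A^{t+1},M\}^{1/2}.
$$
Split the sum at $t=\log_AM$. It is $O(1)$ if $\gamma^2A<1$, $O(\log(2M))$ if $\gamma^2A=1$, and $O(\gamma^{\log_AM}\sqrt M)=O(M^\nu)$ if $\gamma^2A>1$. The variance is thus $O(W(M))$.

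Average over groups of $O(W(M)/e^2)$ episodes, and take the median of $O(\log(2M))$ such averages. Chebyshev's and Hoeffding's inequalities, with a union bound over the $2M$ coordinates, give the claim. ∎

### A.4 Proof of Proposition 2

The quantity $L_x(v-v^\beta)$ is affine in $x$ and in the weights of the mixture $v$. By the minimax theorem, some mixture satisfies $L_x(v-v^\beta)\ge-9e$ for all $x$. Taking $x=0$ and $x=1$ gives $v_r\ge V_r^*(\beta)-9e$ and $v_c\le\beta+9e$.

This mixture has estimated cost at most $\beta+10e$ and estimated reward at least $V_r^*(\beta)-10e$. The selected mixture therefore satisfies the same two bounds. Its true value is within $e$ of its estimate, and $11e=\varepsilon$. ∎

### A.5 Proof of Proposition 3

For feasible $\beta$ we have $L_x(v^\beta)\le g(x)$. A set of prices whose lines $x\mapsto L_x(v(\lambda))$ approximate $g$ within $9e$ thus covers every feasible budget.

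For $I=[\lambda,\lambda']$, let $D(I)=(\lambda'-\lambda)(z(\lambda)-z(\lambda'))$. The function $\psi(x)=g(x)-L_x(v(\lambda))$ is convex and nonnegative, and $\psi(\lambda)\le e$. Since $L_x(v)=v_r-x(v_r+v_c)$,
$$
\psi(\lambda')\le e+L_{\lambda'}\big(v(\lambda')-v(\lambda)\big)=e+L_\lambda\big(v(\lambda')-v(\lambda)\big)+D(I)\le2e+D(I).
$$
Consequently,
$$
D(I)\ge-2e\qquad\text{and}\qquad\psi\le\max\{e,\,2e+D(I)\}\ \text{ on }I. \tag{4}
$$
Intervals of level $\bar k$ have $D(I)\le2e$, which proves the first claim.

**(a) All budgets.** At level $k$, the error on $z$ is at most $e(2^k+1)/2\le e2^k$. The error on $D(I)$ is then at most $2e$. Hence every final interval has $D(I)\le7e$, and (4) shows that $\Lambda$ covers all feasible budgets.

Suppose that $m$ intervals of level $k$ are halved. Each has $D(I)>3e$, so $z$ falls by more than $3e2^k$ across it. A nonempty gap between two consecutive such intervals has length at least $2^{-k}$. By (4), $z$ rises by at most $2e2^k$ across that gap.

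As $z\in[0,2]$, we obtain $me2^k\le2$. Therefore
$$
|\Lambda|\le1+\sum_k\min\Big\{2^k,\frac2{e2^k}\Big\}=O(e^{-1/2}).
$$

**(b) One budget.** We have $|\Lambda_0|=O(\bar k)$ and $|\Lambda|=O(\bar k^2)$. The function $f(x)=g(x)-L_x(v^\beta)$ is nonnegative and $2$-Lipschitz.

The set of policy values is convex and does not meet the open quadrant $\{u:u_r>V_r^*(\beta),\,u_c<\beta\}$. A separating line gives a price $\lambda^\dagger\in[0,1]$ with $f(\lambda^\dagger)=0$.

*Step 1: some $\lambda^\circ\in\Lambda_0$ has $f(\lambda^\circ)\le4e$.* This is immediate if $\lambda^\dagger=1$, so assume $\lambda^\dagger<1$. For any $\lambda$, we have $L_{\lambda^\dagger}(v(\lambda)-v^\beta)\le0$ and $f(\lambda)\le e+L_\lambda(v(\lambda)-v^\beta)$. Eliminating the reward coordinate gives
$$
0\le f(\lambda)\le e+\frac{\lambda^\dagger-\lambda}{1-\lambda^\dagger}\big(v_c(\lambda)-\beta\big). \tag{5}
$$

Let $x_k$ be the smallest point of level $k$ that is at least $\lambda^\dagger$. Note that $x_0\in\Lambda_0$.

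Suppose that $x_k$, of index $i$, is not low. Then $v_c(x_k)-\beta\ge-3e(i+1)$. Also $(x_k-\lambda^\dagger)/(1-\lambda^\dagger)\le1/(i+1)$. So (5) gives $f(x_k)\le4e$.

Suppose instead that $x_k$ is low and $k<\bar k$. By (5), a point $\lambda\le\lambda^\dagger-2^{-k}$ of level $k$ and index $i$ has $v_c(\lambda)-\beta\ge-ei$, so it is not low. The smallest low point is therefore $x_k$ or $x_k-2^{-k}$. In both cases $x_{k+1}\in\Lambda_0$.

Take $\lambda^\circ=x_k$ at the first level where $x_k$ is not low. If there is no such level, take $\lambda^\circ=x_{\bar k}$, for which $f\le2e$ by the Lipschitz bound.

*Step 2: $\Lambda$ covers $\beta$.* For $p\in\Lambda$, let $F_p(x)=L_x(v(p)-v^\beta)$. This function is affine and $2$-Lipschitz. It satisfies $F_p(p)\ge-e$ and $F_p(\lambda^\circ)\le4e$.

Let $x\in[0,1]$. If $|x-\lambda^\circ|<2^{-\bar k}$, then $F_{\lambda^\circ}(x)\ge-3e$. Otherwise, some $p=\lambda^\circ\pm2^{-k}\in\Lambda$ satisfies $x=p+s(p-\lambda^\circ)$ with $s\in[0,1]$. Then
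$$
F_p(x)=(1+s)F_p(p)-sF_p(\lambda^\circ)\ge-6e.\qquad∎
$$

### A.6 Proof of Theorem 1

**Upper bounds.** Step 1 of Algorithm 1 forms $O(1/e)$ estimates. By Hoeffding's inequality, $\lceil C\ell e^{-2}(i+1)^{-2}\rceil$ rollouts at each point of index $i$ make them all accurate with probability at least $7/8$. Summing over indices and levels gives $O(\varepsilon^{-2}\ell^2)$ episodes.

By Proposition 3, it remains to apply Proposition 1 with the following numbers of policies:

- $M=O(\ell^2)$ for one budget;
- $M=O(\varepsilon^{-1/2})$ for all budgets;
- $M=O(1/\varepsilon)$ for the single-batch learner.

Proposition 2 then gives calibration with probability at least $3/4$, within the stated numbers of episodes.

**Lower bounds.** Given Theorems 2 and 3, we need only show $N_{\rm one}=\Omega(\varepsilon^{-2})$ for all $\gamma$ and $A$.

Let $s_0$ have zero signal. Action $0$ leads to a terminal of value $(0,0)$. Every other action leads to a terminal of value $(1,1)$ with probability $q$, and to $(0,0)$ otherwise. Playing action $1$ for $\lambda\le1/2$ and action $0$ otherwise is an exact family for every $q$.

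Take $\beta=\gamma/4$ and $q\in\{\frac12,\frac12+17\varepsilon/\gamma\}$. A policy that avoids action $0$ with probability $p$ is calibrated only if $|p\gamma q-\beta|\le\varepsilon$. For small $\varepsilon$ this forces $p\ge1/8$. The two values of $p\gamma q$ then differ by more than $2\varepsilon$, so no policy is calibrated for both.

Each episode contributes $O(\varepsilon^2)$ to the Kullback–Leibler divergence between the two instances. Pinsker's inequality concludes. ∎

### A.7 Proof of Remark 1

Let $\lambda_j=j/n$. For an exact family, comparing $\pi_{\lambda_j}$ and $\pi_{\lambda_{j+1}}$ at both prices gives the usual envelope inequalities
$$
-z(\lambda_j)/n\le g(\lambda_{j+1})-g(\lambda_j)\le-z(\lambda_{j+1})/n .
$$
By telescoping, $g(\lambda_j)$ is within $2/n$ of $g(0)-\frac1n\sum_{i<j}z(\lambda_i)$.

Estimate $g(0)=v_r(0)$ from $n$ rollouts of $\pi_0$, and each $z(\lambda_i)$ from one rollout of $\pi_{\lambda_i}$. By Kolmogorov's inequality, all the resulting estimates of $g(\lambda_j)$ have error $O(n^{-1/2})$ with probability at least $3/4$. Since $g$ is $2$-Lipschitz, $n=O(\varepsilon^{-2})$ suffices. ∎
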